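\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,upgreek}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Pmix}{\mathcal{P}_{\mathsf{mix}}}
\newcommand{\Gf}{\mathcal{G}}
\newcommand{\wing}{\textsc{WingIt}}
\DeclareMathOperator{\Var}{var}

\begin{document}

\begin{center}
{\bf\LARGE How Far Can One Wing It? The Minimax Rate for\\[3pt]
Small-Count Probabilities in a Markovian Sequence}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study estimation of the stationary mass of the states that appear at most $\zeta$ times in a length-$n$ trajectory of a Markov chain, when the mixing time is at most $T$ and the state space is arbitrarily large. Pananjady, Muthukumar and Thangaraj showed that their \wing{} estimator has mean squared error $\widetilde{O}((\zeta+1)T/n)$, and asked whether this rate is optimal, for Markovian or even for i.i.d.\ data. We show that the minimax risk is of order
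\[
\frac{T}{n}\sqrt{\min\{\zeta+1,\ \log n\}}
\]
whenever $(\zeta+1)T\le n^{1-\delta}$ for a fixed $\delta>0$. Thus the factor $\zeta+1$ can be reduced to at most $\sqrt{\log n}$, but no estimator can remove it. We also show that \wing{} has worst-case risk at least of order $T\sqrt{\zeta+1}/n$ for every window size. The minimax rate is attained by smoothing the count threshold separately for each state, with a bandwidth learned from the burstiness of that state.
\end{abstract}

\section{Introduction}

How much probability belongs to the outcomes that a sample has seen only rarely? The question arises when one decides whether to continue a species survey, or how much of a vocabulary is lost when infrequent words are pruned. Its best known case concerns outcomes never seen at all, whose mass was estimated by \citet{good}. This paper asks how much harder the problem becomes as the threshold for rarity grows, when the data are temporally dependent.

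Let $X^n=(X_1,\ldots,X_n)$ be a stationary ergodic Markov chain with kernel $P$ and stationary law $\pi$ on a finite, unknown state space $\mathcal X$. Write $N_x(I)$ for the number of visits to $x$ at times in $I$, and $N_x=N_x([n])$. For an integer $\zeta\ge0$, the \emph{small-count probability} is the random variable
\[
M_{\le\zeta}=\sum_{x\in\mathcal X}\pi_x\,\ind{N_x\le\zeta}.
\]
The case $\zeta=0$ is the missing mass. Put $d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\mathsf{TV}}$. For an integer $T\ge1$, let $\Pmix(T)$ be the class of chains with $d(T)\le1/4$. These chains satisfy $d(t)\le2^{-\lfloor t/T\rfloor}$ \citep{lp}. Our object of study is the minimax risk
\[
R(n,T,\zeta)=\inf_{\Mhat}\ \sup_{\Pmix(T)}\MSE(\Mhat),\qquad
\MSE(\Mhat)=\EE\big(\Mhat(X^n)-M_{\le\zeta}\big)^2 .
\]

\citet{pmt} introduced the Windowed Good--Turing estimator with window size $w\ge 1$,
\begin{equation}\label{eq:wingit}
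\Mhat_{\wing}(w)=\frac1n\sum_{i=1}^n\ind{N_{X_i}(\mathcal I_i)\le\zeta},\qquad
\mathcal I_i=\{j\in[n]:|j-i|\ge w\}.
\end{equation}
Their Theorem 3 gives
\begin{equation}\label{eq:pmt}
R(n,T,\zeta)\lesssim\frac{(\zeta+1)T}{n}\log(1+n/T).
\end{equation}
In their Section 5 they leave open whether this dependence on $\zeta$ is optimal, in both the i.i.d.\ and Markovian settings. We determine how far it can be improved.

\subsection{Related work}

For the missing mass, \citet{ctr} proved a lower bound of order $T/n$ using sticky chains. \citet{skorski} recently matched it, removing the logarithm from~\eqref{eq:pmt} at $\zeta=0$. We borrow his arrangement of disjoint windows with central cores. We also borrow his treatment of the cross terms between windows, which refines that of \citet{pmt}. For dependent data and positive counts, \citet{nmp25} bound the total variation error for the whole vector of count probabilities. \citet{nmp26} estimate a next-token analogue of $M_{\le\zeta}$ at rate $(\zeta+1)^2T/n$.

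For i.i.d.\ data, most work concerns the mass $M_{\le k}-M_{\le k-1}$ of symbols seen \emph{exactly} $k$ times. \citet{dm} analyzed the Good--Turing and empirical estimators, and \citet{ajos} improved on them by combining neighboring counts. The closest work to ours is that of \citet{yy}, who show that for $1\le k\le n/2$ the i.i.d.\ minimax risk for the exact-count mass is of order
\[
\frac1{n\sqrt k}+\min\Big\{\frac{\sqrt k}{n},\frac{\ell^{3/2}}{nk}\Big\},\qquad \ell=1+\log_+(n/k^{3/2}).
\]
They use a low-pass filter for the upper bound and orthogonal polynomials for the lower bound, and we use both ideas. By differencing, their result implies an i.i.d.\ lower bound of order $\sqrt k/n$ at one of the thresholds $k-1$ and $k$, when $k\lesssim\log n$. Beyond that point their rate decreases, and it eventually falls below $1/n$. It therefore does not give the plateau at $\sqrt{\log n}/n$ that we find. Summing their upper bounds over $k\le\zeta$ loses a power of $\zeta$.

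Sums of latent Poisson means selected by their counts are also studied in empirical Bayes theory, under an i.i.d.\ mixing law \citep{zhang,ffj}. Perturbing a Gamma prior by Laguerre polynomials is a device of \citet{pw}, and the rate $\sqrt{\log n}/n$ is familiar from the estimation of normal mixture densities \citep{kim}.

\subsection{Contributions and organization}

\begin{itemize}
\item Theorem~\ref{thm:lower} is a minimax lower bound in which the cost of dependence and the cost of a positive threshold multiply. It shows that the rate $T/n$ is unattainable when $\zeta$ and $n/((\zeta+1)T)$ both grow.
\item Theorem~\ref{thm:upper} gives a matching upper bound over all of $\Pmix(T)$, without reversibility and with no logarithm lost to mixing. The main new ingredients are a state-dependent bandwidth and a description of the burst structure of a general mixing chain (Lemma~\ref{lem:burst}).
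\item Theorem~\ref{thm:wingit} shows that no window size makes \wing{} optimal once $\zeta\gg\log n$.
\end{itemize}
Section~\ref{sec:heur} gives intuition and Section~\ref{sec:method} defines the estimator. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\paragraph{Notation:} We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$ and $\langle\nu,f\rangle=\sum_x\nu_xf(x)$. The letters $c,C$ denote positive absolute constants that may change between appearances, and $\lesssim,\gtrsim,\asymp$ hide such constants. The upright $\uppi$ is the number $3.14\ldots$. Throughout, $n\ge3$, $r=\zeta+1$ and $L=\log n$.

\section{From missing mass to small counts: Revisiting \wing}\label{sec:heur}

This section is heuristic, and the proofs do not rely on it. For $Y\sim\mathsf{Poi}(\lambda)$ we have
\[
\EE[(\lambda-Y)\ind{Y\le\zeta}]=r\Pr\{Y=r\}.
\]
So with i.i.d.\ data, correcting the empirical estimate of $M_{\le\zeta}$ amounts to estimating a Poisson mixture at the single point $r$. Good--Turing does this with one bin of the histogram of counts. If there are $n/r$ symbols of mean count $r$, this costs a variance of order $\sqrt r/n$. But the mixture is smooth on the scale $\sqrt r$, and a high-order kernel can average $\sqrt{r/L}$ bins with negligible bias. This suggests the rate $\sqrt{r\wedge L}/n$.

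Dependence has two further effects. First, about $T$ different states can be visited together. This divides the effective sample size by $T$ and leaves the threshold unchanged, which is the mechanism of our lower bound. Second, one state can be visited in bursts of some mean size $g$ between $1$ and about $T$. Its count then fluctuates on the scale $\sqrt{rg}$. A kernel narrow enough for $g=1$ smooths too little when $g$ is large, and a wider one is biased when $g=1$. We therefore choose the bandwidth state by state.

\section{Methodology: Smoothing the threshold state by state}\label{sec:method}

For $\theta\in(0,\uppi]$ and $y\in\mathbb Z$, define
\begin{equation}\label{eq:psi}
\psi_\theta(y)=\frac12+\frac1{2\uppi}\int_0^\theta\frac{\sin((\zeta+\frac12-y)\omega)}{\sin(\omega/2)}\,d\omega,\qquad
\bar\psi_\theta(y)=\frac1{2\uppi}\int_\theta^{\uppi}\frac{\sin((\zeta+\frac12-y)\omega)}{\sin(\omega/2)}\,d\omega.
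\end{equation}
Integrating the Dirichlet kernel gives $\psi_\theta(y)+\bar\psi_\theta(y)=\ind{y\le\zeta}$. These are the low- and high-frequency parts of the threshold function.

Set $\tau=T\lceil50L\rceil$ and $b=\lfloor n/(15\tau)\rfloor$. Cut time into consecutive \emph{cells} of length $3\tau$, and call the middle third of a cell its \emph{core}. Cells $1,\ldots,b$ are the \emph{pilot} cells. For $j\in[b]$, cell number $3b+1+j$ is the \emph{test} cell $D_j$, and its core is $D_j^\circ$.

Let $K_x$ be the number of pilot cores that contain $x$, and let $S_x\ge K_x$ be the total number of visits to $x$ in the pilot cores. For a large absolute constant $A$, put
\[
\theta_x=\begin{cases}\uppi&\text{if }K_x<AL,\\ \sqrt{ALK_x}/S_x&\text{if }K_x\ge AL.\end{cases}
\]
In the second case $1/n\le\theta_x\le1$. The ratio $S_x/\sqrt{K_x}$ estimates the standard deviation of $N_x$ up to a constant. Our estimator is
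\begin{equation}\label{eq:est}
\Mhat_\star=\frac1{b\tau}\sum_{j=1}^b\sum_{i\in D_j^\circ}\ind{S_{X_i}\le\zeta}
\Big[\psi_{\theta_{X_i}}\big(N_{X_i}([n]\setminus D_j)\big)+\bar\psi_{\theta_{X_i}}(N_{X_i})\Big].
\end{equation}
It leaves a window out at low frequencies and uses the full count at high frequencies.

\section{Theoretical results on small-count probabilities}\label{sec:results}

We begin with the limit that applies to every estimator.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that if $n\ge C(\zeta+1)T$, then
\[
R(n,T,\zeta)\ge c\cdot\frac Tn\sqrt{(\zeta+1)\wedge\log\frac{n}{(\zeta+1)T}}.
\]
For $T=1$, the bound holds already over i.i.d.\ sequences.
\end{theorem}

\begin{theorem}\label{thm:upper}
There are absolute constants $A,C>0$ such that if $n\ge C(\zeta+\log n)T\log^2n$, then
\[
\sup_{\Pmix(T)}\MSE(\Mhat_\star)\le C\cdot\frac Tn\sqrt{(\zeta+1)\wedge\log n}.
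\]
\end{theorem}

Together these give the minimax rate.

\begin{corollary}\label{cor:rate}
Fix $\delta\in(0,1)$. For all sufficiently large $n$ and all $T,\zeta$ with $(\zeta+1)T\le n^{1-\delta}$,
\[
c\sqrt\delta\cdot\frac Tn\sqrt{(\zeta+1)\wedge\log n}\ \le\ R(n,T,\zeta)\ \le\ C\cdot\frac Tn\sqrt{(\zeta+1)\wedge\log n}.
\]
The same bounds hold, with $T=1$, for the minimax risk over i.i.d.\ sequences.
\end{corollary}

For comparison, the bound~\eqref{eq:pmt} is informative only when $(\zeta+1)T\lesssim n$. Note that the rate stops growing at $\zeta\asymp\log n$ whatever the mixing time. Our last result shows that a better analysis of \wing{} could not have reached this rate.

\begin{theorem}\label{thm:wingit}
There are absolute constants $c,C>0$ such that if $n\ge C(\zeta+1)T$, then for every window size $w\ge1$,
\[
\sup_{\Pmix(T)}\MSE(\Mhat_{\wing}(w))\ge c\cdot\frac Tn\sqrt{\zeta+1}.
\]
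\end{theorem}

For example, at $\zeta=\lfloor\sqrt n\rfloor$ and bounded $T$, the minimax risk is of order $\sqrt{\log n}/n$. The worst-case risk of \wing{} is at least of order $n^{-3/4}$.

\section{Proofs}\label{sec:proofs}

We first describe the chains used in both lower bounds. Three technical lemmas (Lemmas~\ref{lem:mix}--\ref{lem:filter}) are stated and proved in Appendix~\ref{sec:lemmas}.

\subsection{Preliminary reduction and notation}\label{sec:hub}

Assume $n\ge CrT$, and let $p$ be a law with positive masses on a finite set of \emph{labels}. For $T\ge4$, put $h=\lfloor T/4\rfloor$ and $m_0=n/(2h+1)$. The chain has a hub $*$ and states $(a,s)$, where $a$ is a label and $s\in[h]$. At the hub it stays with probability $h/(h+1)$ and moves to $(a,1)$ with probability $p_a/(h+1)$. It then follows the excursion $(a,1)\to\cdots\to(a,h)\to*$. The stationary law is
\[
\pi_*=\frac{h+1}{2h+1},\qquad \pi_{(a,s)}=\frac{p_a}{2h+1}.
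\]
From every state, the chain is at the hub after $h$ steps with probability at least $(h/(h+1))^h\ge1/e$. Hence $d(4h)\le(1-1/e)^4<1/4$, and the chain belongs to $\Pmix(T)$.

Erasing the labels leaves the \emph{phase sequence}, whose law does not depend on $p$. Given the phase sequence, the labels of the excursions are i.i.d.\ with law $p$. We have $\Pr\{X_1=X_n=*\}\ge1/8$. The time spent off the hub has mean $hm_0$, and by Lemma~\ref{lem:mix}(b) its variance is $O(nT)=O(h^2m_0)$. By Chebyshev's inequality, there are an absolute constant $C_0$ and an event $\mathcal E_0$, determined by the phase sequence, with the following properties. It has probability at least $1/10$. On it, $X_1=X_n=*$, and the number $m$ of excursions satisfies
\begin{equation}\label{eq:m}
|m-m_0|\le C_0\sqrt{m_0}.
\end{equation}
On $\mathcal E_0$ the hub is visited at least $n/4>\zeta$ times. Writing $Y_a$ for the number of excursions with label $a$, we therefore have
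\begin{equation}\label{eq:reduce}
M_{\le\zeta}=\frac{hm_0}{n}M^\circ,\qquad M^\circ=\sum_ap_a\ind{Y_a\le\zeta}.
\end{equation}
For $T\le3$ we use an i.i.d.\ sequence with law $p$, and set $h=1$ and $m=m_0=n$. Then~\eqref{eq:m} and~\eqref{eq:reduce} hold surely. In all cases $n/T\le m_0\le3n/T$ and $1/3\le hm_0/n\le1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

After conditioning on a phase sequence in $\mathcal E_0$, it suffices to prove the following.

\begin{proposition}\label{prop:iid}
If $m_0\ge Cr$, there is a prior on $p$ with the following property. For every integer $m$ satisfying~\eqref{eq:m}, the Bayes risk for estimating $M^\circ$ from $m$ i.i.d.\ labels is at least $c\,m_0^{-1}\sqrt{r\wedge\log(m_0/r)}$.
\end{proposition}

We use two fuzzy hypotheses \citep{tsybakov}. Suppose that two priors give laws of the data within total variation $1/2$. Suppose also that for some statistic $\widehat S$ and numbers $\beta_\pm$ at distance $\Delta$, we have $|M^\circ-\widehat S-\beta_\pm|\le\Delta/4$ with probability at least $0.9$ under the respective prior. An estimator $\Mhat$ defines a test, by rounding $\Mhat-\widehat S$ to the nearer of $\beta_\pm$. The two error probabilities of this test sum to at least $1/2$. So the two probabilities of $|\Mhat-M^\circ|\ge\Delta/4$ sum to at least $0.3$, and the equal mixture of the priors has Bayes risk $\gtrsim\Delta^2$.

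Put $k=\lfloor m_0/r\rfloor$, and let $J_0$ be a large absolute constant.

\subsubsection{The case $r\wedge\frac14\log k\le J_0$}

Here we need only a bound of order $1/m_0$. Give one label the mass $p_0=\frac12\pm\frac1{8\sqrt{m_0}}$, and spread the rest evenly over $\lceil m_0^2\rceil$ labels. The divergence between the two sample laws is at most $5m/(16m_0)\le1/2$, so by Pinsker's inequality they are within total variation $1/2$. With probability at least $0.9$ we have $Y_0>\zeta$, and then $|M^\circ-(1-p_0)|\le m/m_0^2$. The argument above applies with $\widehat S=0$ and $\Delta=1/(4\sqrt{m_0})$.

\subsubsection{The case $r\wedge\frac14\log k>J_0$}

Let $J$ be the largest odd integer not exceeding $r\wedge\frac14\log k$.

\begin{lemma}\label{lem:priors}
If $J_0$ is large enough, there are laws $G_\pm$ on $(0,\infty)$, with Poisson mixtures $f_\pm$, such that:
\begin{enumerate}
\item[(a)] $|\EE_{G_\pm}\lambda-r|\le\sqrt{r/k}$ and $\EE_{G_\pm}(\lambda-r)^2\le3r$;
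\item[(b)] $\|f_+^{\otimes k}-f_-^{\otimes k}\|_{\mathsf{TV}}\le1/4$;
\item[(c)] $f_+(r)-f_-(r)\gtrsim J^{1/4}/\sqrt{kr}$.
\end{enumerate}
\end{lemma}

We prove the lemma in Section~\ref{sec:priors}. Draw $\lambda_1,\ldots,\lambda_k$ independently from $G_\pm$. With $C_1=C_0+10$, set
\[
\lambda_0=m_0-kr+C_1\sqrt{m_0},\qquad\Lambda=\sum_{a=0}^k\lambda_a,\qquad p_a=\lambda_a/\Lambda.
\]
By part (a),
\begin{equation}\label{eq:Lambda}
\EE(\Lambda-m_0-C_1\sqrt{m_0})^2\le4m_0,\qquad \EE\sum_{a\ge1}(\lambda_a-r)^2\le3m_0.
\end{equation}

\paragraph{The data laws are close.} Take independent $\mathsf{Poi}(\lambda_a)$ numbers of copies of the labels $a$, and list them in uniformly random order. Given the intensities, this is an i.i.d.\ sample from $p$ of independent size $\mathsf{Poi}(\Lambda)$. By~\eqref{eq:Lambda} and Chebyshev's inequality, its size is at least $m$ with probability at least $0.9$. Keeping the first $m$ entries therefore simulates the data within total variation $0.1$ under either prior. By part (b), the two data laws are within $1/4+0.2<1/2$.

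\paragraph{The targets are separated.} Let $\widehat S=m^{-1}\sum_aY_a\ind{Y_a\le\zeta}$. Lemma~\ref{lem:sum}, applied to words of length one with unit weights, gives
\begin{equation}\label{eq:varB}
\Var(M^\circ-\widehat S\mid p)\le2\sum_a\EE[(p_a-Y_a/m)^2\mid p]\le2/m.
\end{equation}
Conditioning on one draw gives the identity
\[
\EE[M^\circ-\widehat S\mid p]=\sum_ap_a(1-p_a)\Pr\{\mathsf{Bin}(m-1,p_a)=\zeta\}.
\]
By~\eqref{eq:Lambda}, with probability at least $0.98$ we have $|\Lambda-m|\lesssim\sqrt m$ and $\max_ap_a\le1/2$. Work on this event. For $|\omega|\le\uppi$ and $z=p_a(e^{\mathrm i\omega}-1)$, both $|1+z|$ and $|e^z|$ are at most $e^{-cp_a\omega^2}$. Comparing each term below with $e^{(m-1)z}$ gives
\[
|(1+z)^{m-1}-e^{\Lambda z}|\lesssim\big(mp_a^2\omega^2+\sqrt m\,p_a|\omega|\big)e^{-cmp_a\omega^2}.
\]
The right side integrates to $O(m^{-1/2})$. By Fourier inversion, $\Pr\{\mathsf{Bin}(m-1,p_a)=\zeta\}$ is within $O(m^{-1/2})$ of $\Pr\{\mathsf{Poi}(\lambda_a)=\zeta\}$. Inversion also gives $p_a\Pr\{\mathsf{Bin}(m-1,p_a)=\zeta\}\lesssim m^{-1/2}$. Hence, with $\phi(\lambda)=\Pr\{\mathsf{Poi}(\lambda)=r\}$,
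\begin{equation}\label{eq:meanB}
\EE[M^\circ-\widehat S\mid p]=\frac r\Lambda\sum_{a=0}^k\phi(\lambda_a)+O(m_0^{-1/2})
=\frac r{m_0}\sum_{a=0}^k\phi(\lambda_a)+O(m_0^{-1/2}).
\end{equation}
The second step uses $r\phi(\lambda)\le\lambda$.

Since $\phi\le r^{-1/2}$, the last main term in~\eqref{eq:meanB} has prior variance at most $kr/m_0^2\le1/m_0$. Its prior mean is
\[
\beta_\pm=\frac r{m_0}\big(\phi(\lambda_0)+kf_\pm(r)\big).
\]
Together with~\eqref{eq:varB}, this shows that $|M^\circ-\widehat S-\beta_\pm|\le Cm_0^{-1/2}$ with probability at least $0.9$, where $C$ does not depend on $J_0$. By part (c), $\Delta=\beta_+-\beta_-\gtrsim J^{1/4}m_0^{-1/2}$. For large $J_0$ the fluctuations are at most $\Delta/4$, so the Bayes risk is $\gtrsim\sqrt J/m_0$. This proves Proposition~\ref{prop:iid} and Theorem~\ref{thm:lower}. \qed

\subsubsection{Proof of Lemma~\ref{lem:priors}}\label{sec:priors}

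Let $\lambda$ have the Gamma law $G_0$ with shape $r$ and rate $1$, and let $Y\mid\lambda\sim\mathsf{Poi}(\lambda)$. Unmarked expectations and norms in this proof refer to this model. The law of $Y$ is $f_0(y)=\binom{y+r-1}{y}2^{-y-r}$, that of a sum of $r$ independent geometric variables of mean one. It has a mode at $r-1$, and Stirling's formula gives $f_0(r)\asymp\max_yf_0(y)\asymp r^{-1/2}$.

\paragraph{Orthogonal polynomials.} The Laguerre polynomials for $G_0$ have generating function $F_s(\lambda)=(1-s)^{-r}e^{-\lambda s/(1-s)}$. The posterior law of $\lambda$ is Gamma with shape $r+Y$ and rate $2$, so
\[
\widetilde F_s(Y):=\EE[F_s(\lambda)\mid Y]=(1-s)^Y(1-s/2)^{-r-Y}.
\]
For small $s$ and $u$, direct calculation gives
\[
\EE[F_sF_u]=(1-su)^{-r},\qquad \EE[\widetilde F_s\widetilde F_u]=(1-su/2)^{-r}.
\]
Let $\ell_j$ be the normalized Laguerre polynomials. Comparing coefficients shows that
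\[
\EE[\ell_j(\lambda)\mid Y]=2^{-j/2}e_j(Y),
\]
where the $e_j$ are orthonormal polynomials for $f_0$ (the Meixner polynomials). In particular $e_0=1$ and $e_1(r)=0$.

We claim that
\begin{equation}\label{eq:christoffel}
\Sigma:=\sum_{j=2}^{J-1}e_j(r)^2\gtrsim\sqrt J.
\end{equation}
Let $\mathsf T_J$ be the Chebyshev polynomial, and put
\[
Q(y)=\frac{\mathsf T_J(u)}{Ju},\qquad u=\frac{y-r}{C_2\sqrt{Jr}}.
\]
As $J$ is odd, $Q$ is a polynomial of degree $J-1$ with $|Q(r)|=1$. We have $|Q|\le1\wedge(J|u|)^{-1}$ for $|u|\le1$, and $|Q|\le(2|u|)^J$ for $|u|>1$. Bernstein's inequality gives $\|Y-r\|_{2J}\lesssim\sqrt{Jr}+J\lesssim\sqrt{Jr}$. For a large enough absolute constant $C_2$, it follows that
\[
\EE Q(Y)^2\le\max_yf_0(y)\cdot\big(1+4C_2\sqrt{r/J}\big)+4^{-J}\lesssim J^{-1/2}.
\]
Expanding $Q$ in $e_0,\ldots,e_{J-1}$ and applying Cauchy--Schwarz gives $1=Q(r)^2\le(1+\Sigma)\,\EE Q(Y)^2$. This proves~\eqref{eq:christoffel} for large $J_0$.

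\paragraph{The two priors.} Set
\[
v=\Sigma^{-1/2}\sum_{j=2}^{J-1}2^{j/2}e_j(r)\,\ell_j,\qquad V(y)=\EE[v(\lambda)\mid Y=y],\qquad t=\frac1{16\sqrt k}.
\]
Then $v$ is orthogonal to $1$ and $\lambda$, and $\|v\|_2^2\le2^J$. Also $\|V\|_2=1$ and $V(r)=\sqrt\Sigma$. Define the probability measures
\[
dG_\pm=Z^{-1}(1\pm tv)^2\,dG_0,\qquad Z=1+t^2\|v\|_2^2\in[1,2].
\]
Their Poisson mixtures satisfy
\[
f_+-f_-=4tVf_0/Z,\qquad f_++f_-\ge2f_0/Z.
\]
Evaluating the first identity at $r$ proves (c). Next,
\[
\sum_y\big(\sqrt{f_+(y)}-\sqrt{f_-(y)}\big)^2\le\sum_y\frac{(f_+(y)-f_-(y))^2}{f_+(y)+f_-(y)}\le8t^2=\frac1{32k}.
\]
The squared Hellinger distance is subadditive over products, and it dominates the squared total variation. This proves (b).

For (a), use the recurrence
\[
(\lambda-r)\ell_j=-a_{j+1}\ell_{j+1}+2j\ell_j-a_j\ell_{j-1},\qquad a_j=\sqrt{j(j+r-1)}.
\]
Since $J\le r$, it gives $\|(\lambda-r)v\|_2\le5\sqrt{Jr}\,\|v\|_2$. Because $J2^J\le e^{2J}\le\sqrt k$, we conclude that
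\[
|\EE_{G_\pm}\lambda-r|\le t^2\,|\EE(\lambda-r)v^2|\le5t^2\sqrt{Jr}\,2^J\le\sqrt{r/k},
\]
and that $\EE_{G_\pm}(\lambda-r)^2\le2r+50t^2Jr2^J\le3r$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\Gamma=\sqrt{r\wedge L}$ and $\epsilon=d(\tau)\le n^{-30}$, and note that $b\asymp n/(TL)$. We fix a small constant $\eta$ first, then $A$, and then the constant in the hypothesis on $n$. In particular, $n$ may be assumed large.

Let $\mathsf R_x$ be the first positive time at which the chain visits $x$. Define
\[
q_x=\Pr\{N_x([\tau])\ge1\},\qquad\mu_x=bq_x,\qquad g_x=\frac1{\Pr_x\{\mathsf R_x>\tau\}},\qquad\sigma_x=g_x\sqrt{\mu_x}.
\]
Call $x$ \emph{light} if $q_x\le\eta$. The next lemma says that a light state is visited in bursts of mean size $g_x$.

\begin{lemma}\label{lem:burst}
If $\eta$ is a small enough absolute constant, the following hold for the stationary chain.
\begin{enumerate}
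\item[(a)] For light $x$, we have $q_xg_x/4\le\tau\pi_x\le q_xg_x$, and $\EE N_x([\tau])^s\le s!\,q_xg_x^s$ for all integers $s\ge1$.
\item[(b)] For light $x$ with $q_x\ge1/n$, and for $|\omega|\le\uppi$,
\[
\EE\big|\EE[e^{\mathrm i\omega N_x([3\tau])}\mid X_0,X_{3\tau}]\big|\le1-c\,q_x(1\wedge g_x^2\omega^2).
\]
\item[(c)] With probability at least $1-n^{-30}$, we have $\sum_{x\text{ light}}g_x\ind{N_x([3\tau])\ge1}\le C\tau$.
\end{enumerate}
\end{lemma}

Call $x$ \emph{active} if $S_x\le\zeta$, and \emph{smoothed} if it is active and $K_x\ge AL$. A smoothed state can exist only if $\zeta\ge AL$, in which case $\Gamma=\sqrt L$.

\begin{lemma}\label{lem:pilot}
If $A$ is large enough, there is an event $\mathcal E$, determined by the pilot cores and of probability at least $1-n^{-5}$, with the following properties. On $\mathcal E$, every active state is light and has $\mu_x\le2(\zeta+AL)$. On $\mathcal E$, every smoothed state also satisfies
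\begin{equation}\label{eq:band}
\mu_x\ge AL/8,\qquad\sqrt{AL}/3\le\sigma_x\theta_x\le12\sqrt{AL}.
\end{equation}
\end{lemma}

For $I\subseteq[b]$, define a random function on $\mathcal X$ by
\[
u_I(x)=\ind{\mathcal E\text{ holds and }x\text{ is active}}\cdot\psi_{\theta_x}\Big(N_x\Big([n]\setminus\bigcup_{j\in I}D_j\Big)\Big).
\]
We abbreviate $u=u_\emptyset$, $u_j=u_{\{j\}}$ and $u_{jk}=u_{\{j,k\}}$.

\begin{lemma}\label{lem:stable}
For every $x$, every $I\subset[b]$ and every $k\in[b]\setminus I$, we have $\EE(u_{I\cup\{k\}}(x)-u_I(x))^2\lesssim\Gamma/b$.
\end{lemma}

We prove these three lemmas after completing the main argument.

Let $\nu_j=\tau^{-1}\sum_{i\in D_j^\circ}\delta_{X_i}-\pi$ and $\alpha=b^{-1}\sum_j\nu_j$. Let $\mathcal S$ be the set of smoothed states on $\mathcal E$, and the empty set otherwise. Inactive states contribute neither to $M_{\le\zeta}$ nor to $\Mhat_\star$. So on $\mathcal E$,
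\[
\Mhat_\star-M_{\le\zeta}=
\underbrace{\frac1b\sum_j\langle\nu_j,u_j\rangle}_{U_1}
+\underbrace{\frac1b\sum_j\langle\pi,u_j-u\rangle}_{U_2}
+\underbrace{\sum_{x\in\mathcal S}\alpha_x\bar\psi_{\theta_x}(N_x)}_{U_3}.
\]
By Lemma~\ref{lem:filter}, the estimator and all three terms are bounded by a constant. The complement of $\mathcal E$ therefore contributes $O(n^{-5})$ to the risk. It remains to show that $\EE U_i^2\lesssim T\Gamma/n$ for $i=1,2,3$.

\subsubsection{Smoothness of the counts}\label{sec:smooth}

Call the cells numbered $b+2,b+4,\ldots,3b$ \emph{free}. The \emph{endpoints} of a free cell are its last index and the index just before the cell. Let $\Gf$ be generated by all of $X^n$ except the entries strictly between the endpoints of each free cell. Given $\Gf$, the free cells are independent bridges. Hence
\[
\Phi_x(\omega):=\big|\EE[e^{\mathrm i\omega N_x}\mid\Gf]\big|
\]
is a product of $b$ factors, each of the form in Lemma~\ref{lem:burst}(b).

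Consider the following segments of the trajectory: the pilot cores, the free cells with their endpoints, and either all test cores or one whole test cell. They are separated by distances of at least $\tau$. Write $\widetilde\EE$ for expectation when they are replaced by independent stationary segments. By Lemma~\ref{lem:mix}(a), for any function of these segments bounded by $n^{10}$, the expectations $\EE$ and $\widetilde\EE$ differ by $O(n^{-19})$. We call this replacement \emph{decoupling}. Every function to which we apply it obeys that bound.

By Lemma~\ref{lem:burst}(b), for light $x$ with $\mu_x\ge1$,
\begin{equation}\label{eq:Phi}
\widetilde\EE\,\Phi_x(\omega)\le\exp\big(-c\,(\mu_x\wedge\sigma_x^2\omega^2)\big).
\end{equation}
Define
\[
\rho_x=\frac1{2\uppi}\int_{-\uppi}^{\uppi}\Phi_x(\omega)\,d\omega,\qquad
\bar\rho_x=g_x\int_{-1/g_x}^{1/g_x}\Phi_x(\omega)\,d\omega .
\]
By Fourier inversion, every atom of the conditional law of $N_x$ given $\Gf$ has mass at most $\rho_x$. By the concentration function inequality of \citet{esseen}, every interval of length $g_x$ has conditional probability at most $C\bar\rho_x$. For light $x$, integrating~\eqref{eq:Phi} gives
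\begin{equation}\label{eq:rho}
\widetilde\EE\bar\rho_x\lesssim\mu_x^{-1/2},\qquad\text{and}\qquad
\widetilde\EE\rho_x\lesssim\sigma_x^{-1}+e^{-c\mu_x}\lesssim\sigma_x^{-1}\quad\text{if }\mu_x\ge AL/8.
\end{equation}
The first bound is trivial when $\mu_x<1$. The last step holds for large $A$, because $\sigma_x\le\mu_xg_x\le4b\tau\pi_x\le n$.

\subsubsection{Bounding $\EE[U_1^2]$}

This step follows the cross-term argument of \citet{pmt}, in the form given by \citet{skorski}. By Lemma~\ref{lem:mix}(a), the core $D_j^\circ$ and the trajectory outside $D_j$ are within total variation $3\epsilon$ of being independent. Let $f$ be a bounded random function and $H$ a bounded random variable, both determined outside $D_j$. Using also Lemma~\ref{lem:mix}(b), we get
\begin{equation}\label{eq:core}
|\EE[H\langle\nu_j,f\rangle]|\lesssim\epsilon,\qquad
\EE\langle\nu_j,f\rangle^2\lesssim\frac T\tau\,\EE\langle\pi,f^2\rangle+\epsilon.
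\end{equation}
For $j\ne k$, write
\begin{align*}
\langle\nu_j,u_j\rangle\langle\nu_k,u_k\rangle
={}&\langle\nu_j,u_j-u_{jk}\rangle\langle\nu_k,u_k-u_{jk}\rangle\\
&+\langle\nu_j,u_{jk}\rangle\langle\nu_k,u_k\rangle+\langle\nu_j,u_j-u_{jk}\rangle\langle\nu_k,u_{jk}\rangle .
\end{align*}
The last two terms have mean $O(\epsilon)$, by~\eqref{eq:core} applied to $D_k$ and $D_j$ respectively. By Cauchy--Schwarz, \eqref{eq:core} and Lemma~\ref{lem:stable}, the first has mean $O(T\Gamma/(\tau b)+\epsilon)$. Each diagonal term has mean $O(T/\tau)$. Summing gives
\[
\EE U_1^2\lesssim\frac{T\Gamma}{\tau b}+\epsilon\lesssim\frac{T\Gamma}n.
\]

\subsubsection{Bounding $\EE[U_2^2]$}

Let $K'_x$ be the number of test cells that contain $x$. Since $u_j(x)=u(x)$ unless $D_j$ contains $x$, Jensen's inequality and Cauchy--Schwarz give
\[
U_2^2\le\sum_x\pi_x\frac{K'_x}{b^2}\sum_j(u_j(x)-u(x))^2 .
\]
Only states with $\mu_x\le2(\zeta+AL)$ contribute. A cell contains $x$ with probability at most $3q_x$. Apply Lemma~\ref{lem:mix}(a) and a Chernoff bound to the odd and the even test cells separately. For each such $x$, this gives $K'_x\le C(\zeta+L)$ with probability at least $1-n^{-5}$. By Lemma~\ref{lem:stable} and the hypothesis on $n$,
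\[
\EE U_2^2\lesssim\frac{(\zeta+L)\Gamma}{b^2}+n^{-5}
\lesssim\frac{T\Gamma}n\cdot\frac{(\zeta+L)TL^2}{n}+n^{-5}\lesssim\frac{T\Gamma}n.
\]

\subsubsection{Bounding $\EE[U_3^2]$}

We may assume $\zeta\ge AL$, since otherwise $U_3=0$. The set $\mathcal S$, the bandwidths and $\alpha$ are all $\Gf$-measurable, and $\sum_x|\alpha_x|\le2$.

\paragraph{Conditional mean.} From~\eqref{eq:psi} and $\theta_x\ge1/n$,
\[
|\EE[U_3\mid\Gf]|\lesssim n\sum_{x\in\mathcal S}\int_{\theta_x}^{\uppi}\Phi_x(\omega)\,d\omega .
\]
Decouple, and condition on the pilot cores. By~\eqref{eq:band} and~\eqref{eq:Phi}, each integrand has mean at most $e^{-cAL/9}$, where $c$ does not depend on $A$. Also $|\mathcal S|\le n$. As $U_3$ is bounded, we get $\EE(\EE[U_3\mid\Gf])^2\lesssim n^{-5}$ for large $A$.

\paragraph{Conditional variance.} Apply Lemma~\ref{lem:sum} to the free cells, conditionally on $\Gf$, with weights $g_x$ and $W=C\tau$. By Lemma~\ref{lem:burst}(c), the exceptional probabilities sum to at most $n^{-29}$ in expectation. By Lemma~\ref{lem:filter}, $\EE[\bar\psi_{\theta_x}(N_x)^2\mid\Gf]\lesssim\rho_x/\theta_x$. Using~\eqref{eq:band}, we obtain
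\[
\EE\Var(U_3\mid\Gf)\lesssim\frac{\tau}{\sqrt L}\ \EE\sum_{x\text{ light},\ \mu_x\ge AL/8}\frac{\alpha_x^2\,\rho_x\sigma_x}{g_x}+n^{-29}.
\]
After decoupling, $\alpha_x$ and $\rho_x$ are independent. Lemma~\ref{lem:burst}(a) gives
\[
\widetilde\EE\alpha_x^2\le\frac{2q_xg_x^2}{b\tau^2}\le\frac{8\pi_xg_x}{b\tau},
\]
and~\eqref{eq:rho} gives $\sigma_x\widetilde\EE\rho_x\lesssim1$. The factors $g_x$ cancel, so
\[
\EE\Var(U_3\mid\Gf)\lesssim\frac1{b\sqrt L}\asymp\frac{T\sqrt L}n=\frac{T\Gamma}{n}.
\]
This proves Theorem~\ref{thm:upper}, given the three lemmas. \qed

\subsubsection{Proof of Lemma~\ref{lem:burst}}

Fix a light state $x$, and write $q=q_x$ and $g=g_x$. Put $t_0=T\lceil\log_2(1/\eta)\rceil$, which is at most $\tau$ for large $n$. Start the chain at $X_0=x$, and let $\mathcal B$ be the event that it visits $x$ during $[t_0,t_0+3\tau)$. Then
\[
{\Pr}_x(\mathcal B)\le d(t_0)+3q\le4\eta.
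\]
The gaps between visits to $x$ are i.i.d. Let $G$ count the visits, including the one at time $0$, that precede the first gap longer than $\tau$. Off $\mathcal B$, two things hold:
\begin{enumerate}
\item[(i)] the first gap longer than $\tau$ exists and is longer than $3\tau$;
\item[(ii)] $N_x([0,t))=G$ for all $t_0\le t\le3\tau$.
\end{enumerate}
In particular $g<\infty$, and $G$ is geometric on $\{1,2,\ldots\}$ with mean $g$, so $\EE G^s\le s!\,g^s$. The first long gap has the law of $\mathsf R_x$ given $\mathsf R_x>\tau$. For small $\eta$, facts (i) and (ii) therefore give
\begin{equation}\label{eq:green}
{\Pr}_x\{\mathsf R_x>3\tau\}\ge\frac1{2g},\qquad
\EE_xN_x([0,t_0))\ge g-\sqrt{2g^2\cdot4\eta}\ge\frac g2.
\end{equation}

\paragraph{Part (a).} Apply the strong Markov property at the first visit to $x$ in $[\tau]$. Given that this visit occurs, $N_x([\tau])$ is at most a copy of $G$. This gives the moment bounds, including $\tau\pi_x\le qg$. By~\eqref{eq:green}, we also have $2\tau\pi_x=\EE N_x([2\tau])\ge qg/2$.

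\paragraph{Part (b).} Put
\[
\xi=N_x([3\tau]),\qquad\varphi=\EE[e^{\mathrm i\omega\xi}\mid X_0,X_{3\tau}],\qquad\beta=\Pr\{\xi\ge1\mid X_0,X_{3\tau}\}.
\]
Let $\xi'$ be a conditionally independent copy of $\xi$ given $(X_0,X_{3\tau})$. Restricting to $\xi'=0$ gives
\begin{equation}\label{eq:sym}
2\,\EE(1-|\varphi|)\ge\EE(1-|\varphi|^2)=\EE[1-\cos\omega(\xi-\xi')]\ge\EE[(1-\beta)(1-\cos\omega\xi)].
\end{equation}
Let $\mathcal H=\{\tau<\mathsf R_x\le2\tau\}$. Stationarity gives $\Pr\{\mathsf R_x=t\}=\pi_x\Pr_x\{\mathsf R_x\ge t\}$. So by~\eqref{eq:green} and part (a), $\Pr(\mathcal H)\ge\tau\pi_x/(2g)\ge q/8$.

The event $\mathcal H$ requires a visit to $x$ in $(\tau,2\tau]$, and $\EE\beta\le3q$. Lemma~\ref{lem:mix}(a) then gives $\EE[\beta\,\mathbb I_{\mathcal H}]\le3q^2+3\epsilon\le4q^2$. Hence $\EE[\beta\mid\mathcal H]\le32\eta$. Moreover, by (ii) and the strong Markov property, given $\mathcal H$ the count $\xi$ equals a copy of $G$ except with probability $4\eta$.

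Put $\kappa=1\wedge g^2\omega^2$ and $a=1-1/g$. Then
\[
\EE(1-\cos\omega G)=\frac{(1+a)(1-\cos\omega)}{(1-a)^2+2a(1-\cos\omega)}\gtrsim\kappa,\qquad
\EE(1-\cos\omega G)^2\lesssim\kappa^2,
\]
where the second bound uses $\EE G^4\le24g^4$. Restrict the right side of~\eqref{eq:sym} to $\mathcal H$, and use Cauchy--Schwarz to control the losses from $\beta$ and from the event $\xi\ne G$. The result is at least $(q/8)(c-C\sqrt\eta)\kappa$, with $c,C$ independent of $\eta$. This proves (b) for small $\eta$.

\paragraph{Part (c).} For an interval $I$, let $W(I)=\sum_{x\text{ light}}g_x\ind{N_x(I)\ge1}$. By~\eqref{eq:green} and the strong Markov property, for every starting state $y$,
\[
\EE_yW([0,T))\le2\,\EE_y\sum_xN_x([0,T+t_0))=2(T+t_0)=:w_0.
\]
We now use Kac's moment argument. Expand the $s$th power of $W([0,T))$, order the $s$ first-visit times (allowing ties), and apply the last display successively at each of them. This gives $\EE_yW([0,T))^s\le s!\,w_0^s$, and so $\EE_ye^{W([0,T))/(2w_0)}\le2$.

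The function $W$ is subadditive, and $[3\tau]$ is a union of $3\tau/T$ intervals of length $T$. By the Markov property,
\[
\Pr\{W([3\tau])>8w_0\tau/T\}\le2^{3\tau/T}e^{-4\tau/T}\le n^{-30}.
\]
Since $w_0\lesssim T$, this proves (c). \qed

\subsubsection{Proof of Lemma~\ref{lem:pilot}}

At a cost of $n\epsilon$ in probability we may take the pilot cores to be independent. Then $K_x\sim\mathsf{Bin}(b,q_x)$. Note that $\sum_x\mu_x\le b\tau\le n$.

If $\mu_x<AL/8$, then $\Pr\{K_x\ge AL\}\le(e\mu_x/(AL))^{AL}\le\mu_x2^{-AL}$. These probabilities sum to at most $n2^{-AL}$.

At most $n$ states have $\mu_x\ge AL/8$. For each of them, $\mu_x/2\le K_x\le2\mu_x$ except with probability $2e^{-\mu_x/8}$. If such a state is light, then Lemma~\ref{lem:burst}(a) gives $\mu_xg_x/4\le\EE S_x\le\mu_xg_x$ and supplies the moment condition of Bernstein's inequality. Hence $\mu_xg_x/8\le S_x\le2\mu_xg_x$ except with probability $2e^{-c\mu_x}$.

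Let $\mathcal E$ be the event that none of these exceptions occurs. For large $A$ it has probability at least $1-n^{-5}$. On $\mathcal E$, an active state has $K_x\le\zeta$, so $\mu_x\le2(\zeta+AL)$. This is at most $\eta b$ by the hypothesis on $n$, so the state is light. For a smoothed state, the bounds on $K_x$ and $S_x$ give~\eqref{eq:band}. \qed

\subsubsection{Proof of Lemma~\ref{lem:stable}}

We use the notation of Section~\ref{sec:smooth}. We may assume that $x$ is light, since otherwise both functions vanish at $x$. Put $\xi=N_x(D_k)$. By Lemma~\ref{lem:burst}(a),
\[
\Pr\{\xi\ge1\}\le3q_x,\qquad\EE\xi\le3q_xg_x,\qquad\EE\xi^2\le18q_xg_x^2 .
\]
The two arguments of $\psi_{\theta_x}$ differ by $\xi$, and each is a $\Gf$-measurable shift of $N_x$. There are two contributions to the mean square.

First, suppose that $\mathcal E$ holds and $x$ is smoothed. This requires $\mu_x\ge AL/8$ and $\Gamma=\sqrt L$. By Lemma~\ref{lem:filter} and~\eqref{eq:band}, the conditional mean square given $\Gf$ is at most $\rho_x\xi^2\theta_x\lesssim\rho_x\xi^2\sqrt L/\sigma_x$. Decoupling and~\eqref{eq:rho} bound its expectation by a constant times
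\[
\frac{q_xg_x^2\sqrt L}{\sigma_x^2}+n^{-19}\lesssim\frac\Gamma b.
\]

Second, suppose that $\mathcal E$ holds and $x$ is active but not smoothed. Then $K_x\le z:=\zeta\wedge AL$. The squared difference is the indicator that $N_x$ lies in a $\Gf$-measurable set of $\xi$ consecutive integers. Its conditional mean is at most $C\bar\rho_x(\ind{\xi\ge1}+\xi/g_x)$. Decoupling and~\eqref{eq:rho} bound this contribution by a constant times
\[
\frac{\sqrt{\mu_x}}b\Pr\{\mathsf{Bin}(b,q_x)\le z\}+n^{-19}.
\]
The probability is at most $e^{-\mu_x/8}$ when $\mu_x\ge2z$. So the display is $O(\sqrt{z+1}/b)=O(\Gamma/b)$ for every value of $\mu_x$. \qed

\subsection{Proof of Theorem~\ref{thm:wingit}}

For $r$ below any fixed constant, the claim follows from Theorem~\ref{thm:lower}. So let $r$ be large, and use the chain of Section~\ref{sec:hub} with the following law $p$. There are $k=\lfloor m_0/(4r)\rfloor$ pairs of labels, and each of these $2k$ labels has mass $(r-(C_0+4)\sqrt r)/m_0$. One extra label carries the remaining mass.

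Condition throughout on a phase sequence in $\mathcal E_0$. By~\eqref{eq:wingit} and~\eqref{eq:reduce}, the error of the estimator is $F-B$, where
\[
F=\frac1n\sum_{i=1}^n\ind{N_{X_i}(\mathcal I_i)\le\zeta<N_{X_i}},\qquad
B=\frac hn\sum_a(m_0p_a-Y_a)\ind{Y_a\le\zeta}.
\]
Lemma~\ref{lem:sum} gives $\Var B\le2(h/n)^2(m+(m-m_0)^2)\lesssim1/m_0$.

To bound $\Var F$ from below, reveal for each excursion which pair its label belongs to, or that it has the extra label. Given this information, $F$ is a constant plus a sum of independent contributions, one for each pair. Let $s$ be the number of excursions assigned to a given pair. By~\eqref{eq:m} and Chebyshev's inequality, with probability at least $3/4$,
\[
2\sqrt r\le r-s/2\le(2C_0+6)\sqrt r.
\]
Given such an $s$, the first label of the pair has a $\mathsf{Bin}(s,1/2)$ count. With probability at least $7/8$ both counts are at most $\zeta$, and the pair contributes zero. By Stirling's formula, with probability $\gtrsim r^{-1/2}$ the first count equals $r$. In that case all $hr$ positions with this label are counted in $F$, whatever the window size, because $i\notin\mathcal I_i$. The pair then contributes at least $hr/n$. Therefore
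\[
\Var F\gtrsim k\,r^{-1/2}(hr/n)^2\asymp\sqrt r/m_0.
\]
For large $r$, the triangle inequality for standard deviations gives $\Var(F-B)\gtrsim\sqrt r/m_0$. Since $\Pr(\mathcal E_0)\ge1/10$ and $m_0\asymp n/T$, the theorem follows. \qed

\section{Discussion}

For $(\zeta+1)T\le n^{1-\delta}$, the factor $(\zeta+1)\log(1+n/T)$ in the guarantee of \citet{pmt} can be replaced by $\sqrt{(\zeta+1)\wedge\log n}$, and by nothing of smaller order.

Several questions remain. Our bounds need not match when $(\zeta+1)T\ge n^{1-o(1)}$. When $\zeta T\gtrsim n$, states near the threshold can recur within one mixing time, and the burst description of Lemma~\ref{lem:burst} no longer applies. The estimator~\eqref{eq:est} needs an upper bound on the mixing time, and its constants were chosen for the proof, so we make no claim about its performance at moderate sample sizes. Finally, we have treated one threshold at a time. The risk of estimating all thresholds simultaneously, also raised by \citet{pmt}, is not determined here.

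\appendix
\section{Technical lemmas}\label{sec:lemmas}

The first lemma collects two standard consequences of mixing.

\begin{lemma}\label{lem:mix}
Consider a stationary chain in $\Pmix(T)$.
\begin{enumerate}
\item[(a)] Let $I_1,\ldots,I_s$ be intervals with $\min I_{j+1}-\max I_j\ge t$. The law of $(X_{I_1},\ldots,X_{I_s})$ is within total variation $(s-1)d(t)$ of the product of its marginals. For $s=3$, it is also within $3d(t)$ of the product of the laws of $X_{I_2}$ and $(X_{I_1},X_{I_3})$.
\item[(b)] For every function $f$ and every $s\ge1$, we have $\Var(\sum_{i=1}^sf(X_i))\lesssim sT\langle\pi,f^2\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the earlier segments, the law of $X_{I_{j+1}}$ is within $d(t)$ of its stationary law. Induction gives the first claim of (a). For the second, restoring the joint law of $(X_{I_1},X_{I_3})$ costs at most another $d(t)$.

For (b), the operator $f\mapsto P^tf-\langle\pi,f\rangle$ has norm at most $2d(t)$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By the Riesz--Thorin theorem, its norm on $L^2(\pi)$ is at most $2\sqrt{d(t)}$. Now sum the covariances, using $\sum_{t\ge0}\sqrt{d(t)}\lesssim T$.
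\end{proof}

The next lemma takes the place of Poissonization. It is a weighted variance bound in the spirit of the inequality of \citet{finner}.

\begin{lemma}\label{lem:sum}
Let $Z_1,\ldots,Z_s$ be independent random words over $\mathcal X$, and let $\xi_{x,j}$ count the occurrences of $x$ in $Z_j$. For each $x$ in a set $\mathcal S$, let $g_x>0$ and let $F_x$ be a function of $(\xi_{x,1},\ldots,\xi_{x,s})$. Suppose that $\sum_{x\in\mathcal S}\|F_x\|_\infty\le B$ and that $\Pr\{\sum_{x\in\mathcal S}g_x\ind{\xi_{x,j}\ge1}>W\}\le\delta_j$ for each $j$. Then
\[
\Var\Big(\sum_{x\in\mathcal S}F_x\Big)\le2W\sum_{x\in\mathcal S}\frac{\Var F_x}{g_x}+4B^2\sum_j\delta_j .
\]
\end{lemma}
\begin{proof}
By independence, $\EE[F_x\mid Z_1,\ldots,Z_j]$ is a function of $(\xi_{x,1},\ldots,\xi_{x,j})$. Let $\Delta_{x,j}$ be its change when $Z_j$ is replaced by an independent copy $Z'_j$. Orthogonality of martingale differences gives
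\[
\Var F_x=\frac12\sum_j\EE\Delta_{x,j}^2,\qquad
\Var\Big(\sum_xF_x\Big)=\frac12\sum_j\EE\Big(\sum_x\Delta_{x,j}\Big)^2 .
\]
We have $\Delta_{x,j}=0$ unless $x$ occurs in $Z_j$ or $Z'_j$. So outside an event of probability $2\delta_j$, Cauchy--Schwarz gives $(\sum_x\Delta_{x,j})^2\le2W\sum_x\Delta_{x,j}^2/g_x$. On that event, the square is at most $4B^2$.
\end{proof}

The last lemma records the properties of the functions in~\eqref{eq:psi}.

\begin{lemma}\label{lem:filter}
For $\theta\in(0,\uppi]$ and every integer $s\ge0$,
\[
\|\psi_\theta\|_\infty+\|\bar\psi_\theta\|_\infty\lesssim1,\qquad
\sum_{y\in\mathbb Z}(\psi_\theta(y+s)-\psi_\theta(y))^2\le s^2\theta,\qquad
\sum_{y\in\mathbb Z}\bar\psi_\theta(y)^2\lesssim\frac1\theta .
\]
\end{lemma}
\begin{proof}
The function $1/\sin(\omega/2)-2/\omega$ is bounded on $(0,\uppi]$, and the sine integral is bounded. This gives the first claim. Next,
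\[
\psi_\theta(y)-\psi_\theta(y+1)=\frac1{2\uppi}\int_{-\theta}^\theta e^{\mathrm i(\zeta-y)\omega}\,d\omega.
\]
By Parseval's identity the squares of these numbers sum to $\theta/\uppi$, and the triangle inequality gives the second claim. Finally, the numbers $\bar\psi_\theta(y)$ are the Fourier coefficients of a function of modulus $\ind{|\omega|\ge\theta}/|2\sin(\omega/2)|$. Parseval's identity gives the third claim.
\end{proof}

\end{document}
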